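# A Short Proof of $\sqrt K$ Regret for Adversarial Linear-Q MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov Decision Processes (MDPs) with adversarial losses, bandit feedback, and Q-functions that are linear in $d$ known features. Dai, Luo, Wei, and Zimmert (2023) proved that an agent with a simulator can achieve $\tilde O(H^3\sqrt{dK})$ regret over $K$ episodes of length $H$. This paper gives a short, self-contained proof of that guarantee through a simpler algorithm, whose regret with $A$ actions is at most $4H^2\sqrt{(d+6H^2)K\ln A}\le 11H^3\sqrt{dK\ln A}$. The algorithm estimates each Q-value from one entry of an orthogonal projection matrix. The range, bias, and second moment of this estimate all follow from basic identities for projections and the symmetry of i.i.d. samples. The proof needs no concentration inequality, Matrix Geometric Resampling, magnitude reduction, or dilated bonus, and it makes no assumption on the norms of the features or parameters.

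## 1 Introduction

An adversarial MDP models an agent who acts repeatedly under fixed dynamics while her losses change arbitrarily. When the state space is large, a common assumption is that the Q-function of every policy is linear in known features. For these *linear-Q MDPs*, given a simulator, Luo et al. (2021) obtained $\tilde O(K^{2/3})$ regret, and Dai et al. (2023) reached the optimal order $\sqrt K$. The main theorem of the latter paper (its Theorem 4.1) gives regret $\tilde O(H^3\sqrt{dK})$.

The central obstacle is the size of the loss estimator. The usual estimator inverts a covariance matrix regularized by $\gamma I$, and its bias calls for $\gamma\approx 1/K$. The estimate can then be as negative as $-K$, whereas exponential weights tolerates only about $-\sqrt K$. Dai et al. correct the estimator using a second batch of samples, which must pass a spectral test. Their proof also imports the guarantee of Matrix Geometric Resampling (MGR), the matrix Azuma inequality, and the dilated bonus lemma. This suggests a question:

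***Is there an estimator for which the textbook analysis of exponential weights already gives $\sqrt K$ regret?***

**Table 1: Comparison with the most closely related bounds.**

| Reference | Setting | Transition | Regret |
|---|---|---|---|
| Luo et al. (2021) | Linear-Q MDP | Simulator | $\tilde O(d^{2/3}H^2K^{2/3})$ |
| Dai et al. (2023), Theorem 3.3 | Linear-Q MDP | Simulator | $\tilde O(H^3\sqrt{AdK})$ |
| Dai et al. (2023), Theorem 4.1 | Linear-Q MDP | Simulator | $\tilde O(H^3\sqrt{dK})$ |
| Algorithm 1 (**this paper**) | Linear-Q MDP | Simulator | $O(H^2\sqrt{(d+H^2)K\ln A})$ |
| Levy et al. (2026) | Linear MDP | Unknown | $\tilde O((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K)$ |

We show that there is. To estimate the Q-value at a feature $x$, form the Gram matrix of the observed feature, about $\sqrt K$ simulated features, and *$x$ itself*. The resulting estimate has magnitude of order $\sqrt K$. Its mean is exactly the true value times $1-\mathbb E[u]$, where $u\in[0,1]$ is the leverage score of $x$. The same score bounds the second moment, so it serves as a bounded exploration bonus.

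Section 3 proves these facts, and Section 4 deduces the regret bound. The only other tools are the exponential-weights inequality and the performance difference lemma, each proved in a few lines in Appendix A.

The model, feedback, simulator, and notion of regret are those of Dai et al., and our bound implies both of their linear-Q bounds. The simplification comes from changing the algorithm; we do not reanalyze theirs. Like theirs, our algorithm may make a number of simulator calls exponential in $H$.

### 1.1 Related Work

**Adversarial MDPs with Linear Structure.** The closest work is that of Dai et al. (2023), which contains the only earlier proof of the $\tilde O(H^3\sqrt{dK})$ linear-Q bound that we know of. Later work has mostly treated linear MDPs, where the transition is also linear, without a simulator. There, the $\tilde O(K^{8/9})$ bound of Dai et al. was improved to $\tilde O(\sqrt K)$, inefficiently by Liu et al. (2024) and efficiently by Liu et al. (2026), Kulkarni et al. (2026), and Levy et al. (2026). These results assume linear transitions and have larger powers of $d$, so they do not imply the theorem proved here. We do not treat the simulator-free setting.

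**Policy Optimization with Bonuses.** Our outer framework is due to Luo et al. (2021). They run exponential weights at every state, evaluate bonuses by recursive simulation, and use the bonuses to cancel errors along the comparator's trajectory. Sherman et al. (2023) showed how to work with bounded, undilated bonuses, obtaining $\tilde O(K^{2/3})$ regret in linear MDPs with a simulator. Cassel and Rosenberg (2024) shrink uncertain Q-values toward zero by contracting the features.

**Loss Estimators and Leverage Scores.** Adding the query point to the Gram matrix is the device of the forecaster of Vovk (1997) and Azoury and Warmuth (2001). Bounding the expected leverage by symmetry is also classical; see Forster and Warmuth (2000). Estimating linear losses from simulated features goes back to the MGR procedure of Neu and Olkhovskaya (2020).

For one-hot features, our estimator is the implicit-exploration estimator of Kocák et al. (2014), with the probability replaced by an empirical frequency. In that case it is also close to the estimator of Levy et al. (2026). They normalize by realized visit counts, compute the bias by exchangeability, and extend the method to linear MDPs using Gram matrices.

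Our contribution is the observation that a Gram matrix containing both the query and the observed feature gives, in one step, every estimate that the linear-Q analysis needs.

## 2 Preliminaries

**Notations.** Let $[N]=\{1,\dots,N\}$, and let $M^+$ be the pseudoinverse of a matrix $M$. Products, squares, and inequalities of vectors indexed by actions are coordinatewise. All functions and policies are assumed measurable.

**No-Regret Learning in MDPs.** The state space is a disjoint union of possibly infinite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. The action set $\mathcal A$ has finite size $A\ge2$. For $h<H$, taking action $a$ at $s\in\mathcal S_h$ leads to a state of $\mathcal S_{h+1}$ drawn from an unknown distribution $\mathbb P(\cdot\mid s,a)$. A policy $\pi$ assigns a distribution $\pi(\cdot\mid s)$ over actions to each state. For a bounded function $f$ and $s\in\mathcal S_h$, define

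$$
Q^\pi(s,a;f)=\mathbb E_\pi\Big[\sum_{t=h}^H f(s_t,a_t)\,\Big|\,s_h=s,\ a_h=a\Big],\qquad
V^\pi(s;f)=\big\langle\pi(\cdot\mid s),Q^\pi(s,\cdot\,;f)\big\rangle .
$$

We abbreviate $V^\pi(s_1;f)$ to $V^\pi(f)$, which is linear in $f$.

An adversary fixes loss functions $\ell_1,\dots,\ell_K$ with values in $[0,1]$. In episode $k$, the agent follows a policy $\pi_k$ from $s_1$. She observes her trajectory and the values of $\ell_k$ along it.

**Definition 2.1 (Regret).**
$$
\mathcal R_K=\sup_{\pi^*}\ \mathbb E\sum_{k=1}^K\big(V^{\pi_k}(\ell_k)-V^{\pi^*}(\ell_k)\big).
$$

### 2.1 Linear-Q MDP

**Definition 2.2 (Linear-Q MDP).** The agent knows a feature $\phi(s,a)\in\mathbb R^d$ for each pair $(s,a)$. For every $\pi$, $k$, and $h$, there is an unknown $\theta^\pi_{k,h}\in\mathbb R^d$ such that $Q^\pi(s,a;\ell_k)=\phi(s,a)^{\mathsf T}\theta^\pi_{k,h}$ on $\mathcal S_h\times\mathcal A$.

Dai et al. also assume $\|\phi(s,a)\|_2\le1$ and $\|\theta_{k,h}^\pi\|_2\le\sqrt dH$. We need neither bound.

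**Definition 2.3 (Simulator).** Given any $(s,a)$, the simulator returns an independent sample from $\mathbb P(\cdot\mid s,a)$. It reveals no losses, and calling it incurs no regret.

### 2.2 Two Standard Lemmas for Policy Optimization

The first lemma splits the regret into one term per state, and the second controls each term.

**Lemma 2.4 (Performance difference; Kakade and Langford, 2002).** *For any policies $\pi,\pi^*$ and any bounded $f$,*
$$
V^\pi(f)-V^{\pi^*}(f)=\sum_{h=1}^H\mathbb E_{s_h\sim\pi^*}\big\langle\pi(\cdot\mid s_h)-\pi^*(\cdot\mid s_h),\,Q^\pi(s_h,\cdot\,;f)\big\rangle .
$$

**Lemma 2.5 (Exponential weights; see Auer et al., 2002).** *Let $\eta>0$, let $c_1,\dots,c_K\in\mathbb R^{\mathcal A}$ satisfy $\eta c_k\ge-1$, and let $p_k(a)\propto\exp(-\eta\sum_{j<k}c_j(a))$. Then for every distribution $q$ on $\mathcal A$,*
$$
\sum_{k=1}^K\langle p_k-q,c_k\rangle\le\frac{\ln A}{\eta}+\eta\sum_{k=1}^K\langle p_k,c_k^2\rangle .
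$$

## 3 A Bounded Loss Estimator via Orthogonal Projection

Suppose we have features $x_1,\dots,x_n\in\mathbb R^d$ and a single response $y$, which belongs to $x_1$. Given a query $x\in\mathbb R^d$, put $x_0=x$ and let $X$ be the matrix with rows $x_0^{\mathsf T},\dots,x_n^{\mathsf T}$. Let $P$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the column space of $X$. Its entries are
$$
P_{ij}=x_i^{\mathsf T}\Big(\sum_{m=0}^n x_mx_m^{\mathsf T}\Big)^{+}x_j,\qquad 0\le i,j\le n .
$$
Define the *estimate* and the *leverage* at $x$ by
$$
\hat q(x)=n\,P_{01}\,y,\qquad u(x)=P_{00}. \tag{1}
$$

For example, suppose the features are one-hot and $x$ appears $N$ times among $x_1,\dots,x_n$. Then $u(x)=1/(N+1)$ and $\hat q(x)=ny\,\mathbb 1[x_1=x]/(N+1)$.

**Lemma 3.1.** *Let $x_1,\dots,x_n$ be i.i.d., and let $y\in[0,H]$ satisfy $\mathbb E[y\mid x_1,\dots,x_n]=x_1^{\mathsf T}\theta$ for a fixed $\theta$. Then for every fixed $x\in\mathbb R^d$:*

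- *(a) $0\le u(x)\le1$ and $|\hat q(x)|\le nH/2$;*
- *(b) $\mathbb E[\hat q(x)^2]\le nH^2\,\mathbb E[u(x)]$;*
- *(c) $\mathbb E[\hat q(x)]=(1-\mathbb E[u(x)])\,x^{\mathsf T}\theta$.*

*If instead $x$ is a further independent sample from the law of $x_1$, then:*

- *(d) $\mathbb E[u(x)]\le d/(n+1)$.*

*Proof.* Write $u=u(x)$. The $(0,0)$ entry of $PP^{\mathsf T}=P$ and the $0$-th entry of $PX\theta=X\theta$ give
$$
\sum_{i=1}^nP_{0i}^2=u-u^2,\qquad\qquad \sum_{i=1}^nP_{0i}\,x_i^{\mathsf T}\theta=(1-u)\,x^{\mathsf T}\theta. \tag{2}
$$
The first identity forces $u\in[0,1]$ and $P_{01}^2\le1/4$, which proves (a).

Permuting the rows of $X$ permutes the rows and columns of $P$ in the same way. Hence the pairs $(P_{0i},x_i)$, $i\in[n]$, all have the same law. The expectation of each sum in (2) is therefore $n$ times that of its first term, and
$$
\mathbb E[\hat q(x)^2]\le n^2H^2\,\mathbb E[P_{01}^2]=nH^2\,\mathbb E[u-u^2],
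$$
$$
\mathbb E[\hat q(x)]=n\,\mathbb E[P_{01}\,x_1^{\mathsf T}\theta]=(1-\mathbb E[u])\,x^{\mathsf T}\theta .
$$
This proves (b) and (c).

In case (d), all $n+1$ rows are i.i.d., so $(n+1)\,\mathbb E[P_{00}]=\mathbb E[\operatorname{Tr}P]=\mathbb E[\operatorname{rank}X]\le d$. ∎

## 4 $O(\sqrt K)$ Regret for Linear-Q MDPs via Leverage Bonuses

Algorithm 1 runs exponential weights at every state on the estimates (1). From each estimate it subtracts a bonus proportional to the leverage collected in later layers.

> **Algorithm 1: Policy Optimization with Projection Estimators**
>
> **Input:** an integer $n\ge1$. Set $\eta=1/(nH)$.
>
> **For** $k=1,\dots,K$:
>
> 1. Define $\pi_k$ by the following rule for drawing an action at $s\in\mathcal S_h$. For every $j<k$ and $a\in\mathcal A$, simulate a fresh rollout $(s_t,a_t)_{t\ge h}$ that starts at $(s,a)$ and then follows $\pi_j$, and set
> $$\hat B_j(s,a)=3H\sum_{t=h+1}^H u_j(s_t,a_t). \tag{3}$$
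> Draw action $a$ with probability proportional to
> $$\exp\Big(-\eta\sum_{j<k}\big(\hat Q_j(s,a)-\hat B_j(s,a)\big)\Big).$$
>
> 2. Play $\pi_k$ in the real episode and call the result trajectory $1$. Simulate independent trajectories $2,\dots,n$ of $\pi_k$ from $s_1$. Store these $n$ trajectories and the observed losses.
>
> 3. For each layer $h$, let $x_i$ be the feature of trajectory $i$ at layer $h$. Let $y$ be the total loss of trajectory $1$ in layers $h,\dots,H$. Using (1), define on $\mathcal S_h\times\mathcal A$
> $$\hat Q_k(s,a)=\hat q(\phi(s,a)),\qquad u_k(s,a)=u(\phi(s,a)).$$

The rule for $\pi_k$ calls only earlier policies, so it terminates. Every call uses fresh randomness, and $\pi_k(\cdot\mid s)$ is the law of the returned action, *averaged over the rollouts*. Thus $\pi_k$ is an ordinary Markov policy, determined by the data stored before episode $k$. The agent only needs to sample from it, and she evaluates $\hat Q_j$ and $u_j$ on demand.

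**Theorem 4.1.** *In a linear-Q MDP with a simulator, Algorithm 1 with $n\ge6H$ satisfies*
$$
\mathcal R_K\le nH^2\ln A+\frac{3H^2(d+6H^2)K}{n}. \tag{4}
$$
*For every $K\ge1$, the choice $n=\big\lceil\sqrt{3(d+6H^2)K/\ln A}\,\big\rceil$ gives*
$$
\mathcal R_K\le4H^2\sqrt{(d+6H^2)K\ln A}\le11H^3\sqrt{dK\ln A}.
$$

*Proof.* Fix a comparator $\pi^*$. Let $\mathbb E_k$ denote expectation given the data stored before episode $k$. Write $Q_k(s,a)=Q^{\pi_k}(s,a;\ell_k)\in[0,H]$ and $\bar u_k(s,a)=\mathbb E_k[u_k(s,a)]$. Define the bonus of a state and the expected bonus in later layers by
$$
b_k(s)=3H\big\langle\pi_k(\cdot\mid s),\bar u_k(s,\cdot)\big\rangle,\qquad B_k(s,a)=Q^{\pi_k}(s,a;b_k)-b_k(s).
$$

Under $\mathbb E_k$, the $n$ trajectories of episode $k$ are i.i.d. Given their state-action pairs at layer $h$, the mean of $y$ is the Q-value of the first pair, which equals $x_1^{\mathsf T}\theta_{k,h}^{\pi_k}$. So Lemma 3.1 applies in every layer.

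**Step 1: the loss vectors at one state.** Fix a state $s$, and omit it from the notation for vectors indexed by actions. For the analysis only, draw after each episode $k$ one extra copy of $\hat B_k(s,\cdot)$ as in (3), using fresh rollouts that the algorithm never sees. Set $c_k=\hat Q_k-\hat B_k\in\mathbb R^{\mathcal A}$.

By Lemma 3.1(a), $0\le\hat B_k\le3H^2$. Under $\mathbb E_k$, the extra rollouts of $\pi_k$ are independent of the function $u_k$, so $\mathbb E_k[\hat B_k]=B_k$. Parts (a), (b), and (c) of the lemma, together with $c_k^2\le2\hat Q_k^2+2\hat B_k^2$ and $\eta=1/(nH)$, now give
$$
\eta c_k\ge-\frac12-\frac{3H}n\ge-1,\qquad
\eta\,\mathbb E_k[c_k^2]\le2H\bar u_k+\frac{18H^3}{n},\qquad
\mathbb E_k[c_k]=(1-\bar u_k)Q_k-B_k. \tag{5}
$$

**Step 2: the regret at one state.** Let $p_k\propto\exp(-\eta\sum_{j<k}c_j)$, and condition on the data stored before episode $k$. The extra rollouts never influence the algorithm, so those with $j<k$ have the same joint law as the rollouts in Line 1. Hence $\mathbb E_k[p_k]=\pi_k(\cdot\mid s)$. Moreover, $c_k$ uses only new trajectories, so it is conditionally independent of $p_k$.

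We may therefore take expectations in Lemma 2.5, with $q=\pi^*(\cdot\mid s)$, and replace $p_k$, $c_k$, and $c_k^2$ by their conditional means. Writing $C=nH\ln A+18H^3K/n$, we obtain from (5)
$$
\mathbb E\sum_{k=1}^K\big\langle\pi_k-\pi^*,(1-\bar u_k)Q_k-B_k\big\rangle\le C+2H\,\mathbb E\sum_{k=1}^K\langle\pi_k,\bar u_k\rangle .
$$
Since $0\le Q_k\le H$, we also have $\langle\pi_k-\pi^*,\bar u_kQ_k\rangle\le H\langle\pi_k,\bar u_k\rangle$. Adding this for every $k$ yields
$$
\mathbb E\sum_{k=1}^K\big\langle\pi_k-\pi^*,\,Q_k-B_k\big\rangle\le C+\mathbb E\sum_{k=1}^Kb_k(s). \tag{6}
$$

**Step 3: summing over states.** Average (6) over $s=s_h\sim\pi^*$ and sum over $h$. The Q-function of $\pi_k$ for the loss $\ell_k-b_k$ is $Q_k-B_k-b_k(s)$. Its last term does not depend on the action, so it vanishes against $\pi_k-\pi^*$. Lemma 2.4 therefore gives
$$
\mathbb E\sum_{k=1}^K\big(V^{\pi_k}(\ell_k-b_k)-V^{\pi^*}(\ell_k-b_k)\big)\le HC+\mathbb E\sum_{k=1}^KV^{\pi^*}(b_k).
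$$
The terms $V^{\pi^*}(b_k)$ cancel, leaving
$$
\mathbb E\sum_{k=1}^K\big(V^{\pi_k}(\ell_k)-V^{\pi^*}(\ell_k)\big)\le HC+\mathbb E\sum_{k=1}^KV^{\pi_k}(b_k).
$$
Finally, by Lemma 3.1(d),
$$
V^{\pi_k}(b_k)=3H\sum_{h=1}^H\mathbb E_{(s_h,a_h)\sim\pi_k}\big[\bar u_k(s_h,a_h)\big]\le\frac{3H^2d}{n+1}.
$$
As $\pi^*$ was arbitrary, this proves (4).

**Tuning.** If $K<2\ln A$, then $\mathcal R_K\le HK\le H\sqrt{2K\ln A}$, and the claim holds. Otherwise $r=\sqrt{3(d+6H^2)K/\ln A}\ge6H$, so $n=\lceil r\rceil$ lies in $[r,7r/6]$ and (4) applies. It gives
$$
\mathcal R_K\le\tfrac{13}{6}\,rH^2\ln A\le4H^2\sqrt{(d+6H^2)K\ln A}.
$$
The last claimed inequality follows from $d+6H^2\le7dH^2$ and $4\sqrt7<11$. ∎

**Remark 4.2 (Comparison with the earlier proof).** Each technical component in the proof of Dai et al. (2023, Theorem 4.1) is replaced by a part of Lemma 3.1.

| Task | Dai et al. (2023) | This paper |
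|---|---|---|
| Bound the estimate from below | Magnitude reduction, a resampling test, matrix Azuma | $P_{01}^2\le u-u^2\le1/4$ |
| Bound its second moment | High-probability spectral bounds for MGR | $PP^{\mathsf T}=P$ |
| Bound its bias | Accuracy of MGR and the norm bound on $\theta$ | $PX=X$ |
| Control the size of the bonus | Dilated bonus lemma | $u\le1$ |
| Sum the agent's bonuses | Accuracy of MGR and a trace bound | $\operatorname{Tr}P\le d$ |

**Remark 4.3 (Simulator use).** The estimator uses $O(\sqrt{(d+H^2)K})$ trajectories per episode. MGR, as tuned by Dai et al., uses on the order of $d^3H^4K^5$. In both algorithms, drawing a trajectory requires a recursive evaluation of bonuses. Here, an action at layer $h$ launches at most $KA$ rollouts, which draw actions only at deeper layers. By induction, one trajectory costs at most $(KA+1)^H$ simulator calls.

## 5 Conclusion

The $\tilde O(H^3\sqrt{dK})$ regret bound for adversarial linear-Q MDPs follows from two standard lemmas and three elementary facts about orthogonal projections. The argument gives explicit constants, has no logarithmic factor other than $\sqrt{\ln A}$, and needs no norm assumptions. It also improves the earlier bound by a factor of order $\min\{H,\sqrt d\}$. It does not remove the recursive simulation of bonuses, and obtaining the same guarantee with polynomially many simulator calls is a natural next question.

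## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.
- Azoury, K. S. and Warmuth, M. K. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43:211–246, 2001.
- Cassel, A. and Rosenberg, A. Warm-up free policy optimization: Improved regret in linear Markov decision processes. arXiv:2407.03065, 2024.
- Dai, Y., Luo, H., Wei, C.-Y., and Zimmert, J. Refined regret for adversarial MDPs with linear function approximation. *ICML*, 2023. arXiv:2301.12942.
- Forster, J. and Warmuth, M. K. Relative expected instantaneous loss bounds. *COLT*, 2000.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Kocák, T., Neu, G., Valko, M., and Munos, R. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
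- Kulkarni, A., Nguyen, K., Chang, W., and Dai, Y. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
- Liu, H., Wei, C.-Y., and Zimmert, J. Towards optimal regret in adversarial linear MDPs with bandit feedback. *ICLR*, 2024. arXiv:2310.11550.
- Liu, H., Wei, C.-Y., and Zhou, H. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
- Luo, H., Wei, C.-Y., and Lee, C.-W. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*, 2021. arXiv:2107.08346.
- Neu, G. and Olkhovskaya, J. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.
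- Sherman, U., Koren, T., and Mansour, Y. Improved regret for efficient online reinforcement learning with linear function approximation. arXiv:2301.13087, 2023.
- Vovk, V. Competitive on-line linear regression. *NeurIPS*, 1997.

## A Omitted Proofs in Section 2 (Standard Lemmas)

*Proof of Lemma 2.4.* Set $V^\pi(s_{H+1};f)=0$. By the Bellman equation, the $h$-th summand equals
$$
\mathbb E_{\pi^*}\big[V^\pi(s_h;f)-f(s_h,a_h)-V^\pi(s_{h+1};f)\big].
$$
The sum over $h$ telescopes to $V^\pi(f)-V^{\pi^*}(f)$. ∎

*Proof of Lemma 2.5.* Let $W_k=\sum_a\exp(-\eta\sum_{j<k}c_j(a))$. Since $e^{-z}\le1-z+z^2$ for $z\ge-1$, and $\ln w\le w-1$ for $w>0$,
$$
\ln\frac{W_{k+1}}{W_k}=\ln\langle p_k,e^{-\eta c_k}\rangle\le-\eta\langle p_k,c_k\rangle+\eta^2\langle p_k,c_k^2\rangle .
$$
Sum over $k$, and use $W_1=A$ together with
$$
\ln W_{K+1}\ge-\eta\min_a\sum_{k}c_k(a)\ge-\eta\sum_k\langle q,c_k\rangle .
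$$
Dividing by $\eta$ and rearranging gives the claim. ∎
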